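# The Limits of Compression in Private Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kasiviswanathan and Jin (2016) showed that generalized linear models can be learned with differential privacy from $m$ random projections of each feature vector. Their compression error scales as $w(\mathcal C)/\sqrt m$, where $w(\mathcal C)$ is the Gaussian width of the constraint set. We ask: *for a given $\mathcal C$, how much better can any data-independent linear map and any algorithm do?* We answer this, up to logarithmic factors in $m$, for $L_2$-normalized data and every compact convex $\mathcal C$ containing the origin.

Suppose that a map with $m$ rows permits excess risk $\alpha$ for the linear loss, even without privacy. We prove that $\mathcal C$ then lies in the sum of a subspace of dimension $O(m\log^3 m)$, a set of Gaussian width $O(\alpha\sqrt m\log m)$, and a ball of radius $O(\alpha)$. Conversely, given such a decomposition, $O(m\log^3 m)$ rows suffice to match the optimal uncompressed private risk up to an additive $O(\alpha)$, for every $1$-Lipschitz generalized linear loss. No factor depends on the ambient dimension. An explicit polytope shows that the width bound is optimal up to a factor $O(\log\log m)$.

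## 1. Introduction

High-dimensional records are often shortened by a linear map before a learner sees them. When the records are sensitive, the learner must also protect them, for which the standard requirement is *differential privacy* (Dwork et al., 2006). Both steps cost accuracy. This paper studies how much of the cost of compression is unavoidable.

We work with *Empirical Risk Minimization* (ERM) for generalized linear functions. A dataset $D$ consists of $n$ records $(\mathbf x_i,y_i)\in\mathbb R^d\times\mathbb R$ with $\|\mathbf x_i\|\le1$ and $|y_i|\le1$. The objective is
$$\mathcal L(\theta;D)=\frac1n\sum_{i=1}^n\ell(\langle \mathbf x_i,\theta\rangle;y_i),\qquad\theta\in\mathcal C,$$
where $\mathcal C\subset\mathbb R^d$ is compact and convex and contains the origin.

Kasiviswanathan and Jin (2016) introduced the private version of this problem on projected data. They apply a subgaussian matrix with $m$ rows, solve the projected problem privately, and lift the solution. For $\mathcal C$ of unit radius and a $1$-Lipschitz loss, their analysis charges $\tilde O(w(\mathcal C)/\sqrt m)$ for the projection. Balancing this against the privacy noise gives excess risk $\tilde O(w(\mathcal C)^{2/3}/(\epsilon n)^{1/3})$ under $\epsilon$-differential privacy and $\tilde O(\sqrt{w(\mathcal C)/\epsilon n})$ under $(\epsilon,\delta)$-differential privacy.

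One could hope to improve on this with a matrix designed for $\mathcal C$, or with a different way of using the projected data. A hard example would limit such improvements for one constraint set. We give a lower bound for each constraint set.

**Compressed Learning Problem Formulation.** A *scheme with $m$ rows* consists of a random matrix $\Phi\in\mathbb R^{m\times d}$ and a randomized algorithm. The law of $\Phi$ may depend on everything except the dataset. The algorithm receives $\Phi$ and the pairs $(\Phi\mathbf x_i,y_i)$, and outputs $\hat\theta\in\mathcal C$. Its *risk* is
$$\sup_D\ \mathbb E\Big[\mathcal L(\hat\theta;D)-\min_{\theta\in\mathcal C}\mathcal L(\theta;D)\Big].$$
A scheme is private if its algorithm is $(\epsilon,\delta)$-differentially private for every fixed $\Phi$. We allow $\delta=0$.

Fix $\mathcal C,\ell,n,\epsilon,\delta$. Let $R$ be the optimal risk of a private algorithm that sees the original data. Let $R_m$ be the optimal risk of a private scheme with $m$ rows, and let $R_m^{\rm G}$ be the optimum when $\Phi$ must have i.i.d. centered Gaussian entries. An algorithm with the original data can draw $\Phi$ itself, so $R\le R_m\le R_m^{\rm G}$.

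**Our Contributions.** Table 1 summarizes the results. The upper bounds hold for Lipschitz losses. The lower bounds hold for *steep* losses, whose slope stays away from zero for some label (Definition 1). These include the linear loss and, when $\mathcal C$ lies in the unit ball, the hinge, logistic and squared losses.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Any $\mathcal C$, best linear map | $R+O(\alpha)$ if $m\ge\dim_\alpha(\mathcal C)+2$ | $\Omega(R+\alpha)$ if $m\log^3(2m)\le c\dim_\alpha(\mathcal C)$ |
| Any $\mathcal C$, Gaussian map, $m\le d/2$ | $R+O\big(\frac{w_m(\mathcal C)}{\sqrt m}\big)$ | $\Omega\big(R+\frac{w_m(\mathcal C)}{\sqrt m\log(2m)}\big)$ |
| Unit $L_1$ or trace-norm ball, best linear map, $m\le cd$ | $O\big(R+\min\{1,\frac{w(\mathcal C)}{\sqrt m}\}\big)$ | matching up to constants |

*Table 1.* Optimal private risk from compressed data, for losses whose Lipschitz and steepness constants are $\Theta(1)$. Here $c>0$ is an absolute constant, and $\dim_\alpha$ and $w_m$ are described below.

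**(a) Arbitrary Linear Maps.** Define the *compression dimension*
$$\dim_\alpha(\mathcal C)=\inf\Big\{\dim V+\frac{w(K)^2}{\alpha^2}\ :\ \mathcal C\subseteq V+K+\alpha B_2^d\Big\},\tag{1}$$
where $V$ ranges over subspaces and $K$ over compact sets containing the origin. Our main result (Theorem 5.3 and Corollary 5.4) shows that this is the number of rows needed for error $\alpha$, up to a constant factor in $\alpha$ and a factor $O(\log^3(2m))$ in the number of rows. A fixed subspace together with a Gaussian projection is therefore a nearly optimal map for every $\mathcal C$. To the same precision, the costs of privacy and compression add.

**(b) Random Projections.** For Gaussian projections, the relevant parameter is a truncated width $w_m(\mathcal C)$ (Theorem 4.4). Up to constants, it is the largest Gaussian width of at most $e^m$ points of $\mathcal C$. In particular, when $m\le d/2$, the rate $w(\mathcal C)/\sqrt m$ is optimal up to $O(\log(2m))$ for Gaussian projections on every polytope with at most $e^m$ vertices.

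**(c) A Logarithm Is Necessary.** We construct a polytope on which Gaussian projections beat both geometric upper bounds by a factor $\Omega(\log m/\log\log m)$ (Theorem 6.3). Neither characterization can hold up to constants.

The main difficulty is that a near-minimizer of one objective may reveal little about the data, so lower bounds for recovering the data do not apply directly. We instead measure the width attainable by a point of $\mathcal C$ that has only $k$ nats of information about a Gaussian vector. An accurate scheme lets us halve $k$ while losing little width, and repeated halving bounds the width itself. For arbitrary maps, a determinant optimization first identifies the directions that should be measured exactly.

We do not determine the uncompressed risk $R$, and we make no claim about the time needed to find a good decomposition in (1). Adaptively chosen rows, which are known to help in sparse recovery (Indyk et al., 2011), are outside the model.

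**Other Related Work.** Bassily et al. (2014) gave worst-case bounds for uncompressed private ERM, and Talwar et al. (2014) gave bounds in terms of Gaussian width. Song et al. (2021) and Arora et al. (2022) obtained dimension-independent rates for unconstrained generalized linear models, the latter using random projections. The lower bounds in these works concern the cost of privacy.

The closest lower bounds concern recovering a vector from random linear measurements (Heinrich, 1992; Price & Woodruff, 2011; Kunsch et al., 2024; Krieg et al., 2024). We compare with them in Section 5. Andoni et al. (2015) proved a theorem of a similar kind for a different task: sketches that estimate distances in a normed space imply embeddings of that space.

We use several known ideas. Hiding a signal in Gaussian noise and bounding the capacity of the measurements follows Price and Woodruff (2011). The estimator in Lemma 3.1 is due to Mathé (1991), and nonlinear corrections of it for $L_p$ norms appear in Kunsch and Wnuk (2024). Treating a leading subspace exactly is also standard in that literature. Gaussian processes at indices of bounded mutual information were studied by Russo and Zou (2016) and Liu (2025). Lemma 5.1 adapts the determinant argument behind the $\ell$-position of a convex body (Lewis, 1979; Figiel & Tomczak-Jaegermann, 1979).

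## 2. Preliminaries

**Notation and Data Normalization.** The assumptions on the data and on $\mathcal C$ from Section 1 hold throughout. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_*$ for the trace norm. A *contraction* is a $d\times d$ matrix of operator norm at most one. The orthogonal projectors onto a subspace $V$ and onto the row space of $\Phi$ are $P_V$ and $P_\Phi$. The unit $L_p$-ball is $B_p^d$, and $\mathbf g$ denotes a standard Gaussian vector. For a compact set $S$, put
$$h_S(\mathbf x)=\max_{\theta\in S}\langle\mathbf x,\theta\rangle,\quad |\mathbf x|_S=\max_{\theta\in S}|\langle\mathbf x,\theta\rangle|,\quad w(S)=\mathbb E\,h_S(\mathbf g),\quad\|S\|_2=\max_{\theta\in S}\|\theta\|.$$
Entropy $\mathrm H$ and mutual information $\mathrm I$ are in nats. All algorithms are measurable, and $c_0,c_1,\dots$ are absolute constants.

**Differential Privacy Background.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(D')\in\mathcal O]+\delta$ for every event $\mathcal O$, whenever $D'$ is obtained from $D$ by replacing one record.

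**Definition 1 (Lipschitz and Steep Losses).** *A loss is $\lambda$-Lipschitz if every $\ell(\cdot;y)$ is $\lambda$-Lipschitz on $[-\|\mathcal C\|_2,\|\mathcal C\|_2]$. It is $\mu$-steep if some label $y_0$ satisfies $\ell(t;y_0)-\ell(t';y_0)\ge\mu(t'-t)$ whenever $-\|\mathcal C\|_2/2\le t\le t'\le\|\mathcal C\|_2/2$.*

The linear loss $-yt$ is $1$-steep. If $\|\mathcal C\|_2\le1$, the hinge and squared losses are $1$-steep and the logistic loss is $1/3$-steep. In each case take $y_0=1$.

**Definition 2 (Maximizer).** *For $\alpha>0$, an $(m,\alpha)$-maximizer for $\mathcal C$ is a random $\Phi\in\mathbb R^{m\times d}$ and a randomized map $(\Phi,\Phi\mathbf x)\mapsto\hat\theta\in\mathcal C$ such that $\mathbb E[h_{\mathcal C}(\mathbf x)-\langle\mathbf x,\hat\theta\rangle]\le\alpha$ for every $\mathbf x\in B_2^d$.*

**Claim 2.1.** *A scheme with $m$ rows and risk at most $\alpha$ for a $\mu$-steep loss, private or not, gives an $(m,2\alpha/\mu)$-maximizer with the same $\Phi$.*

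*Proof.* Run it on $n$ copies of $(\mathbf x/2,y_0)$. The excess risk of any $\hat\theta$ is at least $\frac\mu2(h_{\mathcal C}(\mathbf x)-\langle\mathbf x,\hat\theta\rangle)$. ∎

**Definition 3 (Truncated Width).** *For real $k>0$, a $k$-coupling on a compact set $S$ is a random pair $(\mathbf g,\theta)$ with $\mathbf g$ standard Gaussian, $\theta\in S$, and $\mathrm I(\mathbf g;\theta)\le k$. Let $w_k(S)$ be the supremum of $\mathbb E\langle\mathbf g,\theta\rangle$ over all $k$-couplings.*

The function $w_k(S)$ is nondecreasing in $k$ and lies between $0$ and $w(S)$. It equals $w(S)$ when $|S|\le e^k$.

We use Sudakov's inequality (Ledoux & Talagrand, 1991): a finite set $T$ with pairwise distances at least $r$ has $w(T)\ge cr\sqrt{\log|T|}$, for an absolute $c>0$.

**Lemma 2.2.** *Let $S\subset\mathbb R^d$ be compact.*

1. *For a $k$-coupling, $\mathbf s=\mathbb E[\mathbf g\mid\theta]$ satisfies $\mathbb E\|\mathbf s\|^2\le2k$. If $S\subseteq K+rB_2^d$, then $w_k(S)\le w(K)+r\sqrt{2k}$.*
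2. *For a $d\times d$ matrix $Q$, we have $w_k(QS)=\sup\mathbb E\langle\mathbf g,Q\theta\rangle$ over $k$-couplings on $S$. This is convex and continuous in $Q$, and is at most $\|Q\|w_k(S)$. Likewise $w(QS)\le\|Q\|w(S)$.*

*Suppose also that $0\in S$ and $k\ge1$.*

3. *$\|S\|_2\le\sqrt{2\pi}\,w_k(S)$, and $w_{2^{-8}}(S)\le w_k(S)/4$.*
4. *There is $T\subseteq S$ with $0\in T$, $|T|\le e^k$, $w(T)\le w_k(S)$, and $S\subseteq T+c_0k^{-1/2}w_k(S)B_2^d$.*
5. *If $\mathbf z\sim\mathcal N(0,\Gamma)$, then $\mathbb E\,h_S(\mathbf z)\le w_k(S)\big(\sqrt{\|\Gamma\|}+c_0\sqrt{\operatorname{tr}\Gamma/k}\big)$.*

*Proof.* (1) A law with mean $\mathbf a$ has relative entropy at least $\|\mathbf a\|^2/2$ with respect to the standard Gaussian. This follows from the variational formula with test function $\langle\mathbf a,\cdot\rangle$. Apply it to the law of $\mathbf g$ given $\theta$, and average. Jensen's inequality then gives
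$$\mathbb E\langle\mathbf g,\theta\rangle=\mathbb E\langle\mathbf s,\theta\rangle\le\mathbb E\,h_K(\mathbf s)+r\,\mathbb E\|\mathbf s\|\le w(K)+r\sqrt{2k}.$$

(2) The identity follows from data processing, applied to $Q:S\to QS$ and to a Borel right inverse of it. A finite-valued supremum of linear functions is convex and continuous. If $\|Q\|\le1$, put $\mathbf g'=Q^\top\mathbf g+(\mathrm{Id}-Q^\top Q)^{1/2}\mathbf g''$, where $\mathbf g''$ is an independent standard Gaussian. Then $(\mathbf g',\theta)$ is a $k$-coupling, and $\mathbb E\langle\mathbf g',\theta\rangle=\mathbb E\langle\mathbf g,Q\theta\rangle$. Scaling gives the bound. Dropping the information constraint gives the bound for $w$.

(3) The set $\{0,\theta\}$ has at most $e^k$ points and width $\|\theta\|/\sqrt{2\pi}$, which proves the first inequality. Part 1 with $K=\{0\}$ gives $w_{2^{-8}}(S)\le2^{-7/2}\|S\|_2$, which proves the second.

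(4) Let $v\le w_k(S)$ be the supremum of the widths of subsets with at most $e^k$ points. If $v=0$, then $S=\{0\}$. Otherwise let $T$ be a maximal $(c_0v/\sqrt k)$-separated subset containing $0$. If $|T|>e^k$, then any $\lfloor e^k\rfloor\ge e^{k/2}$ of its points have width at least $cc_0v/\sqrt2$. This is impossible for $c_0=2/c$. Maximality gives the covering. Together with Part 1, this also shows that $w_k(S)=\Theta(v)$.

(5) By Part 4, $h_S(\mathbf z)\le h_T(\mathbf z)+c_0k^{-1/2}w_k(S)\|\mathbf z\|$. Take expectations and apply Part 2 to $w(\Gamma^{1/2}T)$. ∎

## 3. Upper Bound for the Compressed Setting

We first give the bounds that the later sections will match. The mechanism builds a substitute for each record and passes the substitutes to an ordinary private algorithm.

**Lemma 3.1.** *Let $G\in\mathbb R^{m\times d}$ have i.i.d. $\mathcal N(0,1/m)$ entries, and let $\mathbf x\in B_2^d$. On an enlarged probability space,*
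$$G^\top G\mathbf x=a\mathbf x+\sigma\mathbf g,\qquad\sigma=\|G\mathbf x\|/\sqrt m,\qquad\mathbb E(a-1)^2\le3/m,$$
*with $\mathbf g$ independent of $\sigma$. For every compact $K\ni0$, we have $\mathbb E|G^\top G\mathbf x-\mathbf x|_K\le7w(K)/\sqrt m$.*

*Proof.* Assume $\mathbf x\ne0$ and put $\mathbf u=\mathbf x/\|\mathbf x\|$. Since $G\mathbf u$ and $G(\mathrm{Id}-\mathbf u\mathbf u^\top)$ are independent,
$$G^\top G\mathbf x=\|G\mathbf u\|^2\mathbf x+\sigma(\mathrm{Id}-\mathbf u\mathbf u^\top)\mathbf g$$
with $\mathbf g$ independent of $G\mathbf u$. Take $a=\|G\mathbf u\|^2-\|G\mathbf u\|\langle\mathbf g,\mathbf u\rangle/\sqrt m$, so that $\mathbb E(a-1)^2=2/m+1/m$. The last claim follows from $|\mathbf x|_K\le\sqrt{2\pi}\,w(K)$, $\mathbb E|\mathbf g|_K\le2w(K)$, and $\mathbb E\sigma\le m^{-1/2}$. ∎

> **Mechanism 1: DecodeERM**
>
> **Input:** A decomposition $\mathcal C\subseteq V+K+rB_2^d$ with $0\in K$, and the compressed records. The matrix $\Phi$ stacks an orthonormal basis of $V$ on a matrix $G$ as in Lemma 3.1, with $m'$ rows.
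>
> 1. For each $i$, let $\hat{\mathbf x}_i$ minimize $|\mathbf v-G^\top G\mathbf x_i|_K$ over $\mathbf v\in B_2^d$ with $P_V\mathbf v=P_V\mathbf x_i$. Break ties by least norm.
> 2. Run a private ERM algorithm over $\mathcal C$ on the records $(\hat{\mathbf x}_i,y_i)$, and return its output.

**Proposition 3.2.** *Suppose a decoder maps $(\Phi,\Phi\mathbf x)$ to $\hat{\mathbf x}\in B_2^d$, with $\mathbb E|\hat{\mathbf x}-\mathbf x|_{\mathcal C}\le\Delta$ for every $\mathbf x\in B_2^d$. For a $\lambda$-Lipschitz loss, the optimal private risk with this $\Phi$ is at most $R+2\lambda\Delta$.*

*Proof.* Decode each record and run a private algorithm whose risk is arbitrarily close to $R$. For fixed $\Phi$, replacing one record replaces one decoded record, so privacy is preserved. Uniformly on $\mathcal C$, the original and decoded objectives differ by at most $\frac\lambda n\sum_i|\hat{\mathbf x}_i-\mathbf x_i|_{\mathcal C}$. The excess risks differ by at most twice this amount. ∎

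**Theorem 3.3 (Utility of DecodeERM).** *For a $\lambda$-Lipschitz loss:*

1. *$R_m\le R+32\lambda\alpha$ whenever $m\ge\dim_\alpha(\mathcal C)+2$.*
2. *$R_m^{\rm G}\le R+O(\lambda w_m(\mathcal C)/\sqrt m)$.*

*Proof.* The true $\mathbf x_i$ is feasible in Step 1, so $|\hat{\mathbf x}_i-\mathbf x_i|_K\le2|G^\top G\mathbf x_i-\mathbf x_i|_K$. The difference $\hat{\mathbf x}_i-\mathbf x_i$ is orthogonal to $V$ and has norm at most $2$. Proposition 3.2 therefore applies with $\Delta=14w(K)/\sqrt{m'}+2r$.

For Part 1, take a decomposition within $1$ of the infimum in (1). Then $m'=m-\dim V\ge1+w(K)^2/\alpha^2$. For Part 2, take $V=\{0\}$ and the decomposition of Lemma 2.2(4) with $k=m$. ∎

## 4. Lower Bound for Random Projections

Our hard inputs are unbounded random vectors. The first lemma extends a maximizer to them using a small amount of side information.

**Lemma 4.1.** *Fix an $(m,\alpha)$-maximizer for $\mathcal C$, and let $\mathbf x$ be an integrable random vector independent of $\Phi$. There is an integer-valued function $J$ of $\mathbf x$ with $\mathrm H(J)\le2^{-9}$, and a point $\hat\theta\in\mathcal C$ computed from $(\Phi,\Phi\mathbf x,J)$ and fresh coins, such that*
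$$\mathbb E[h_{\mathcal C}(\mathbf x)-\langle\mathbf x,\hat\theta\rangle]\le c_1\alpha\,\mathbb E\|\mathbf x\|.$$

*Proof.* The geometric distribution maximizes entropy for a given mean. Hence a nonnegative integer variable of mean at most $\nu$ has entropy at most $(1+\nu)\log(1+\nu)-\nu\log\nu$. Fix $\nu>0$ for which this is at most $2^{-9}$.

We may assume $\rho=\mathbb E\|\mathbf x\|/\nu$ is positive. Put $J=\lfloor\|\mathbf x\|/\rho\rfloor$ and run the maximizer on $\mathbf x/(\rho(J+1))\in B_2^d$. The expected error for $\mathbf x$ is at most $\alpha\rho\,\mathbb E(J+1)\le\alpha\rho(1+\nu)$. ∎

**Lemma 4.2.** *Let $\Sigma=\mathbb E\,\mathbf s\mathbf s^\top$, let $\mathbf z\sim\mathcal N(0,\Gamma)$ be independent of $\mathbf s$, and fix $\Lambda\in\mathbb R^{m\times d}$. For $\beta,\sigma>0$,*
$$\mathrm I(\mathbf s;\Lambda(\mathbf s+\mathbf z))\le\begin{cases}\operatorname{tr}(P_\Lambda\Sigma)/(2\sigma^2)&\text{if }\Gamma=\sigma^2\,\mathrm{Id},\\ m/(2\beta)&\text{if }\Gamma=\beta\Sigma.\end{cases}$$

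*Proof.* Put $\Gamma'=\Lambda\Gamma\Lambda^\top$. In both cases $\Lambda\mathbf s$ lies in the range of $\Gamma'$ almost surely. The information is at most the expected relative entropy of $\mathcal N(\Lambda\mathbf s,\Gamma')$ with respect to $\mathcal N(0,\Gamma')$. This equals $\frac12\operatorname{tr}\big((\Gamma')^+\Lambda\Sigma\Lambda^\top\big)$, where $+$ denotes the pseudoinverse. Substitute the two choices of $\Gamma$. ∎

The next proposition uses a maximizer to turn one coupling into another that carries less information. Both lower bounds rest on it.

**Proposition 4.3.** *Fix an $(m,\alpha)$-maximizer for $\mathcal C$, a coupling $(\mathbf g,\theta)$ on $\mathcal C$, and a contraction $A$. Let $\mathbf z$ be a centered Gaussian vector, with $(\mathbf g,\theta)$, $\mathbf z$ and $\Phi$ independent. Put $\mathbf s=\mathbb E[\mathbf g\mid\theta]$ and $\mathbf x=A^\top(\mathbf s+\mathbf z)$. If $j\ge2^{-8}$ and $\mathrm I(\mathbf s;\Phi\mathbf x\mid\Phi)\le j/2$, then*
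$$\mathbb E\langle\mathbf g,A\theta\rangle\le w_j(A\mathcal C)+\mathbb E\,h_{\mathcal C}(A^\top\mathbf z)+c_1\alpha\,\mathbb E\|\mathbf s+\mathbf z\|.$$

*Proof.* Apply Lemma 4.1 to $\mathbf x$. Since $\mathbf z$ is centered and independent of $\theta$,
$$\mathbb E\langle\mathbf g,A\theta\rangle=\mathbb E\langle\mathbf x,\theta\rangle\le\mathbb E\,h_{\mathcal C}(\mathbf x)\le\mathbb E\langle\mathbf s,A\hat\theta\rangle+\mathbb E\,h_{\mathcal C}(A^\top\mathbf z)+c_1\alpha\,\mathbb E\|\mathbf s+\mathbf z\|.$$
The point $\hat\theta$ is a function of $\mathbf s$ and of variables independent of $(\mathbf g,\theta)$. Consequently $\mathbb E[\mathbf g\mid\theta,\hat\theta]=\mathbf s$, and
$$\mathrm I(\mathbf g;\hat\theta)\le\mathrm I(\mathbf s;\Phi,\Phi\mathbf x,J)\le j/2+2^{-9}\le j.$$
Thus $\mathbb E\langle\mathbf s,A\hat\theta\rangle=\mathbb E\langle\mathbf g,A\hat\theta\rangle\le w_j(A\mathcal C)$. ∎

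**Choice of Scales.** Let $M$ be the least power of two that is at least $c_2m\log^2(2m)$. We use the $L=\log_2M+8$ scales $k=M,M/2,\dots,2^{-7}$. Since $L=O(\log(2m)+\log c_2)$, we can fix $c_2$ so large that, for all $m\ge1$,
$$2(1+c_0)L\sqrt{m/M}\le\tfrac14.\tag{2}$$
Then $M\ge m$, and summing over the scales gives
$$\sum_k\sqrt{2k+4m}\le5\sqrt M+2L\sqrt m\le6\sqrt M.\tag{3}$$

**Balanced Maps.** Call $\Phi$ *balanced* if $\mathbb EP_\Phi\preceq(m/d)\,\mathrm{Id}$. Every matrix with i.i.d. symmetric entries is balanced, because its law is invariant under signed permutations of the columns.

Say that $\mathcal C$ has *enough symmetries* if it is invariant under a compact group of orthogonal matrices that acts irreducibly on $\mathbb R^d$. In this case any maximizer can be made balanced. Draw $U$ from the Haar measure of the group, use the matrix $\Phi U$, and return $U^\top\hat\theta$. The algorithm can resample $(\Phi,U)$ given their product, so it needs no extra input. The symmetric matrix $\mathbb EP_{\Phi U}$ commutes with the group and has trace at most $m$. By irreducibility, it is a scalar matrix bounded by $(m/d)\,\mathrm{Id}$.

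**Theorem 4.4.** *For a $\mu$-steep loss, a scheme with $m$ rows, private or not, has risk*
$$\Omega\Big(\frac{\mu\,w_m(\mathcal C)}{\sqrt m\,\log(2m)}\Big)$$
*in each of the following cases, where $M=\Theta(m\log^2(2m))$ is as above:*

1. *$\Phi$ has i.i.d. centered Gaussian entries and $d\ge2m$.*
2. *$\Phi$ is balanced and $d\ge M$.*
3. *$\Phi$ is arbitrary, $\mathcal C$ has enough symmetries, and $d\ge M$.*

*Proof.* Case 3 reduces to Case 2. By Claim 2.1, it suffices to bound $\alpha$ for a balanced $(m,\alpha)$-maximizer.

Take a $k$-coupling and $j\ge2^{-8}$. Set $A=\mathrm{Id}$ and $\mathbf z\sim\mathcal N(0,\sigma^2\mathrm{Id})$, with $\sigma^2=2mk/(jd)$. Lemmas 2.2(1) and 4.2 give $\mathrm I(\mathbf s;\Phi\mathbf x\mid\Phi)\le mk/(d\sigma^2)=j/2$. Also $\mathbb E\|\mathbf s+\mathbf z\|^2\le2k+\sigma^2d$. Proposition 4.3 yields
$$w_k(\mathcal C)\le w_j(\mathcal C)+\sqrt{2k/j}\,\Big(\sqrt{m/d}\;w(\mathcal C)+c_1\alpha\sqrt{j+m}\Big).\tag{4}$$
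Put $W=w_M(\mathcal C)$. Sum (4) over the scales with $j=k/2$, and use Lemma 2.2(3) and (3):
$$W\le W/4+2L\sqrt{m/d}\;w(\mathcal C)+6c_1\alpha\sqrt M.\tag{5}$$

In Case 2, Lemma 2.2(5) gives $w(\mathcal C)\le(1+c_0)W\sqrt{d/M}$. By (2), the middle term of (5) is at most $W/4$.

In Case 1, run the maximizer on a uniformly random unit vector $\mathbf x$. Reflection in the row space shows that $\mathbb E[\mathbf x\mid\Phi,\Phi\mathbf x]=P_\Phi\mathbf x$. This vector has a rotation-invariant law and mean norm at most $\sqrt{m/d}$. Therefore
$$\alpha\ge\mathbb E\,h_{\mathcal C}(\mathbf x)-\mathbb E\,h_{\mathcal C}(P_\Phi\mathbf x)\ge\big(1-\sqrt{m/d}\big)\,w(\mathcal C)/\sqrt d.$$
The middle term of (5) is then $O(\alpha L\sqrt m)=O(\alpha\sqrt M)$.

In both cases $w_m(\mathcal C)\le W=O(\alpha\sqrt m\log(2m))$. ∎

For some sets a single use of (4) suffices, and the logarithm disappears.

**Corollary 4.5.** *Let $\mathcal C$ be $B_1^d$, or the unit trace-norm ball of $p\times p$ matrices with $d=p^2$. Let the loss be $O(1)$-Lipschitz and $\Omega(1)$-steep. There is an absolute $c>0$ such that, for $m\le cd$,*
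$$R_m=\Theta\big(R+\min\{1,w(\mathcal C)/\sqrt m\}\big).$$

*Proof.* The upper bound follows from Theorem 3.3 and from the algorithm that always returns $0$.

Both sets have enough symmetries, through signed permutations and through left and right orthogonal multiplication respectively. Write $w=w(\mathcal C)$. We claim that $w_k(\mathcal C)\ge w/2$ for some $k=O(w^2)$. For $B_1^d$, use its $2d$ vertices and $w^2=\Theta(\log 2d)$. For the trace-norm ball, $w^2=\Theta(p)$. Use the matrices $\mathbf u\mathbf v^\top$ with $\mathbf u,\mathbf v$ in a $1/4$-net of the sphere of size at most $9^p$. Their support function is at least half the operator norm.

Apply (4) with $j=w^2/32$, which is at least $2^{-8}$ by Lemma 2.2(3). Since $w_j(\mathcal C)\le\sqrt{2j}=w/4$, we obtain $w=O\big(\sqrt{m/d}\,w+\alpha\sqrt{w^2+m}\big)$. For small $c$, this gives $\alpha=\Omega(\min\{1,w/\sqrt m\})$. ∎

Thus the Lasso from compressed data has optimal private risk $\Theta(R+\min\{1,\sqrt{\log d/m}\})$ in this range. This special case parallels the sparse recovery bound of Price and Woodruff (2011).

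## 5. Lower Bound for Arbitrary Linear Maps

Theorem 4.4 cannot hold for all maps and all sets, since a set contained in an $m$-dimensional subspace can be handled without error. We must first shrink the directions that a map could afford to measure exactly. We keep the parameters $M$ and $L$ from Section 4.

**Lemma 5.1.** *For every $\kappa>0$ there is a positive definite contraction $Q_0$ such that $\mathcal C'=Q_0\mathcal C$ and $W=w_M(\mathcal C')$ satisfy:*

1. *$\operatorname{rank}(\mathrm{Id}-Q_0)\le W/\kappa$.*
2. *$w_M(Q\mathcal C')+\kappa\|\mathrm{Id}-Q\|_*\ge W$ for every contraction $Q$.*

*Proof.* Minimize
$$f(Q)=w_M(Q\mathcal C)-\kappa\log|\det Q|$$
over invertible contractions. The function is continuous and tends to infinity as the determinant tends to zero, so a minimizer $Q_0$ exists. By Lemma 2.2(2), $f(UQ)=f(Q)$ for orthogonal $U$. Polar decomposition lets us take $Q_0$ positive definite.

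Let $P$ project onto the range of $\mathrm{Id}-Q_0$. For small $t>0$, the matrix $(\mathrm{Id}+tP)Q_0$ is a contraction. By Lemma 2.2(2),
$$0\le f((\mathrm{Id}+tP)Q_0)-f(Q_0)\le tW-\kappa\operatorname{rank}(P)\log(1+t).$$
Dividing by $t$ and letting $t\to0$ proves Part 1.

For Part 2, put $Q_t=(1-t)\mathrm{Id}+tQ$. For small $t>0$, convexity gives
$$0\le f(Q_tQ_0)-f(Q_0)\le t\big(w_M(Q\mathcal C')-W\big)+\kappa t\operatorname{tr}(\mathrm{Id}-Q)+O(t^2).$$
Divide by $t$, let $t\to0$, and bound the trace by the trace norm. ∎

For this $\mathcal C'$, define the penalized width
$$\Psi_k=\min_{\|Q\|\le1}\big\{w_k(Q\mathcal C')+\kappa\|\mathrm{Id}-Q\|_*\big\}.$$
Lemmas 5.1(2) and 2.2(3) give
$$\Psi_M=W,\qquad\Psi_{2^{-8}}\le W/4.\tag{6}$$

**Proposition 5.2.** *If $\mathcal C$ has an $(m,\alpha)$-maximizer, then for every $k\ge2^{-7}$,*
$$\Psi_k\le\Psi_{k/2}+2\kappa M+2(1+c_0)W\sqrt{m/M}+c_1\alpha\sqrt{2k+4m}.$$

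*Proof.* The set $\mathcal C'$ also has an $(m,\alpha)$-maximizer: use the matrix $\Phi Q_0$ and multiply the output by $Q_0$. From now on, $\Phi$ denotes the matrix of this maximizer.

*Choosing the signal.* The matrices $X=\mathbb E[\mathbf g\theta^\top]$ arising from $k$-couplings on $\mathcal C'$ form a convex set, because mutual information is convex in the conditional law of $\theta$ given $\mathbf g$. The function
$$(A,X)\mapsto\operatorname{tr}(A^\top X)+\kappa\|\mathrm{Id}-A\|_*$$
is continuous, convex in $A$, and affine in $X$. The contractions form a compact convex set. Under these conditions, Sion's theorem (Sion, 1958) allows us to exchange the minimum over $A$ and the supremum over $X$. Hence a single $k$-coupling satisfies
$$\mathbb E\langle\mathbf g,A\theta\rangle+\kappa\|\mathrm{Id}-A\|_*\ge\Psi_k-\kappa M\quad\text{for every contraction }A.\tag{7}$$
Put $\mathbf s=\mathbb E[\mathbf g\mid\theta]$ and $\Sigma=\mathbb E\,\mathbf s\mathbf s^\top$. Then $\operatorname{tr}\Sigma\le2k$.

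*Choosing the noise.* Let $\mathbf z\sim\mathcal N(0,\Gamma)$ be independent, with $\Gamma=(2m/k)\Sigma$. Thus $\operatorname{tr}\Gamma\le4m$. The second case of Lemma 4.2 shows that, for every $A$ and every law of $\Phi$,
$$\mathrm I\big(\mathbf s;\Phi A^\top(\mathbf s+\mathbf z)\mid\Phi\big)\le k/4.$$

*Removing the large directions of the noise.* Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue at most $4m/M$. The trace bound gives $\operatorname{rank}(\mathrm{Id}-\Pi)\le M$. Let $Q$ attain $\Psi_{k/2}$, and set $A=\Pi Q$. Then
$$\|\mathrm{Id}-A\|_*\le M+\|\mathrm{Id}-Q\|_*,\qquad w_{k/2}(A\mathcal C')\le w_{k/2}(Q\mathcal C').$$
The covariance of $A^\top\mathbf z=Q^\top\Pi\mathbf z$ has operator norm at most $4m/M$ and trace at most $4m$. By Lemma 2.2(5),
$$\mathbb E\,h_{\mathcal C'}(A^\top\mathbf z)\le2(1+c_0)W\sqrt{m/M}.$$
Proposition 4.3 with $j=k/2$ now gives
$$\mathbb E\langle\mathbf g,A\theta\rangle+\kappa\|\mathrm{Id}-A\|_*\le\Psi_{k/2}+\kappa M+2(1+c_0)W\sqrt{m/M}+c_1\alpha\sqrt{2k+4m}.$$
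Combine this with (7). ∎

**Theorem 5.3 (Structure of Compressible Sets).** *Let $\mathcal C\subset\mathbb R^d$ be compact and convex with $0\in\mathcal C$. If $\mathcal C$ has an $(m,\alpha)$-maximizer, then*
$$\mathcal C\subseteq V+K+c_3\alpha B_2^d$$
*for a subspace $V$ and a finite set $K\ni0$ satisfying*
$$\dim V\le c_3m\log^3(2m),\qquad w(K)\le c_3\alpha\sqrt m\log(2m),\qquad\log|K|\le c_3m\log^2(2m).$$

*Proof.* Apply Lemma 5.1 with $\kappa=\alpha/(L\sqrt M)$. Sum Proposition 5.2 over the $L$ scales. By (2), (3) and (6),
$$W\le W/4+2\alpha\sqrt M+W/4+6c_1\alpha\sqrt M.$$
Hence $W=O(\alpha\sqrt M)$.

Let $V$ be the range of $\mathrm{Id}-Q_0$. Then $\mathcal C\subseteq V+\mathcal C'$, and $\dim V\le W/\kappa=O(LM)$. Lemma 2.2(4) gives a set $K\ni0$ with $\log|K|\le M$, $w(K)\le W$, and $\mathcal C'\subseteq K+(c_0W/\sqrt M)B_2^d$. Substitute $M=O(m\log^2(2m))$ and $L=O(\log(2m))$. ∎

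**Corollary 5.4.** *Let the loss be $\lambda$-Lipschitz and $\mu$-steep. For all $n,\epsilon,\delta$ and $\alpha>0$:*

1. *If $m\ge\dim_\alpha(\mathcal C)+2$, then $R_m\le R+32\lambda\alpha$.*
2. *If $(c_3+2)m\log^3(2m)<\dim_\alpha(\mathcal C)$, then every scheme with $m$ rows, private or not, has risk at least $\mu\alpha/(2c_3)$. In particular, $R_m\ge\max\{R,\mu\alpha/(2c_3)\}$.*

*Proof.* Part 1 is Theorem 3.3(1). In Part 2, a smaller risk would give an $(m,\alpha/c_3)$-maximizer by Claim 2.1. Theorem 5.3 would then give $\dim_\alpha(\mathcal C)\le c_3m\log^3(2m)+m\log^2(2m)$, a contradiction. ∎

A further consequence is that non-private compressed learning implies private compressed learning, with a sample size independent of $d$.

**Corollary 5.5.** *Suppose $\mathcal C\subseteq B_2^d$ has an $(m,\alpha)$-maximizer with $\alpha\le1/2$, and let $n\ge m\log^3(2m)\log(1/\alpha)/(\epsilon\alpha)$. Every $1$-Lipschitz loss then has an $\epsilon$-differentially private scheme with $O(m\log^3(2m))$ rows and risk $O(\alpha)$.*

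*Proof.* Take $V$ and $K$ from Theorem 5.3. The set $P_V\mathcal C$ has an $\alpha$-net of size at most $(3/\alpha)^{\dim V}$, and $P_{V^\perp}\mathcal C$ lies within distance $c_3\alpha$ of $P_{V^\perp}K$. So $\mathcal C$ contains an $O(\alpha)$-net $T$ with $\log|T|=O(m\log^3(2m)\log(1/\alpha))$.

The score $\mathcal L(\theta;D)-\mathcal L(0;D)$ has sensitivity at most $2/n$. The exponential mechanism (McSherry & Talwar, 2007) minimizes it over $T$ with $\epsilon$-differential privacy and expected error $O((1+\log|T|)/\epsilon n)$. Thus $R=O(\alpha)$, and Theorem 3.3(1) completes the proof. ∎

**Comparison with the Upper Bounds of (Kasiviswanathan & Jin, 2016).** Their projection dimension corresponds to the choice $V=\{0\}$, $K=\mathcal C$ in (1). Each of the other two summands can give a large saving.

1. If $\mathcal C$ is the unit ball of a $k$-dimensional subspace, then $\dim_\alpha(\mathcal C)\le k$, whereas $w(\mathcal C)^2/\alpha^2=\Theta(k/\alpha^2)$.
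2. Let $\mathcal C=B_p^d$ for fixed $1<p<2$, let $\alpha\le1$, and put $k=\lceil\alpha^{-2p/(2-p)}\rceil$. Keeping the $k$ largest coordinates moves a point by at most $k^{1/2-1/p}\le\alpha$. The $k$-sparse points of $\mathcal C$ have width $O(k^{1-1/p}\sqrt{\log 2d})$. Hence $\dim_\alpha(\mathcal C)=O(k\log 2d)$, whereas $w(\mathcal C)^2=\Theta(d^{2-2/p})$.

Corollary 5.4 says that these two devices account for every possible saving, up to the stated factors.

**Comparison with Lower Bounds for Recovery.** For recovery of a vector in a Hilbert ball under a general norm, Krieg et al. (2024) compare randomized and deterministic errors within a factor of order $\sqrt m$, after geometric averaging. Their bound also covers adaptive measurements. Kunsch et al. (2024) prove lower bounds for sequence spaces, and deduce that non-compact operators cannot be approximated non-adaptively.

Theorem 5.3 applies to recovery as well, because an estimator with $\mathbb E|\hat{\mathbf x}-\mathbf x|_{\mathcal C}\le\alpha$ gives an $(m,2\alpha)$-maximizer. Together with Section 3, it determines the number of non-adaptive measurements needed to recover $\mathbf x\in B_2^d$ in any given norm, up to $O(\log^3(2m))$ and a constant factor in the error. We are not aware of an earlier characterization with this precision.

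## 6. An Example Where a Logarithm Is Needed

The lower bounds pay once for each scale. We now show that nearly this much must be paid. The example is a tree whose levels contribute equally to the width. A detectable signal at a deep level identifies the whole path above it, so block thresholding avoids paying for the levels separately.

**Construction.** Let $m$ be large. Put $q=\lceil\log^4m\rceil$, $k_0=\lceil m^{1/3}\rceil$, and $k_j=q^jk_0$. Let $N$ be the largest integer with $k_N\le m^{2/3}$. Then
$$N=\Theta(\log m/\log\log m),\qquad N\le q^{1/4}.$$
Consider sequences $u=(u_0,\dots,u_N)$ with $u_j\in\{\pm1\}^{k_j}$. For each $1\le j\le N$, give every prefix $v=(u_0,\dots,u_{j-1})$ its own block of $k_j$ coordinates, said to be at level $j$. There are at most $2^{2k_{j-1}}$ blocks at level $j$.

Let $\theta_u$ equal $u_j/k_j$ on the block $(u_0,\dots,u_{j-1})$ for each $j$, and zero elsewhere. Define $\mathcal C=\operatorname{conv}\{\pm\theta_u\}$. Note that $\|\theta_u\|^2=\sum_{j\ge1}1/k_j\le1/k_0$.

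**Lemma 6.1.** *We have $w_m(\mathcal C)\ge N\sqrt{2/\pi}$. If $\mathcal C\subseteq V+K+m^{-1/3}B_2^d$ with $\dim V\le2^{k_0}$, then $w(K)\ge N\sqrt{2/\pi}-3$.*

*Proof.* The $2^{k_0}$ values of $u_0$ use mutually orthogonal coordinate subspaces. One of these, say $F$, has $\operatorname{tr}(P_VP_F)\le1$. Let $T$ consist of the points $\theta_u$ in $F$, so that $\log|T|\le2k_N\le m$.

Choose $u_1,u_2,\dots$ in turn as the signs of $\mathbf g$ on the current block. Each new block is independent of the earlier choices and contributes $\sqrt{2/\pi}$ in expectation. Thus $w(T)\ge N\sqrt{2/\pi}$, which proves the first claim.

Next, $w(P_VT)\le\mathbb E\|P_FP_V\mathbf g\|\le1$. Lemma 2.2(1,2) gives
$$w(P_{V^\perp}T)=w_{2k_N}(P_{V^\perp}T)\le w(K)+m^{-1/3}\sqrt{4k_N}\le w(K)+2.$$
Since $w(T)\le w(P_VT)+w(P_{V^\perp}T)$, the second claim follows. ∎

**Lemma 6.2.** *From $2m$ Gaussian projections of $\mathbf x\in B_2^d$, one can compute $\hat{\mathbf x}\in B_2^d$ with $\mathbb E|\hat{\mathbf x}-\mathbf x|_{\mathcal C}=O(1/\sqrt m)$.*

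*Proof.* Use independent matrices $G_1,G_2$ as in Lemma 3.1. Return $0$ if $G_1\mathbf x=0$. This handles $\mathbf x=0$ and has probability zero otherwise. Write $\mathbf y=G_1^\top G_1\mathbf x=a\mathbf x+\sigma\mathbf g$. The decoder knows $\mathbf y$ and $\sigma$.

Put $t_j=3k_{j-1}$ and $\tau_j=\sqrt{k_jt_j}\ge t_j$. Select a block $v$ at level $j$ if
$$Z_v:=\|\mathbf y_v\|^2/\sigma^2-k_j>10\tau_j.$$
Let $P$ project onto the selected blocks.

Consider the event that $a$ and $\sigma\sqrt m/\|\mathbf x\|$ lie in $[1/2,2]$, and that every block $v$, at level $j$, satisfies
$$\big|\|\mathbf g_v\|^2-k_j\big|\le4\tau_j,\qquad|\langle\mathbf g_v,\mathbf x_v\rangle|\le\sqrt{2t_j}\,\|\mathbf x_v\|.$$
The first two conditions fail with probability $O(1/m)$ by Chebyshev's inequality. For the others, use the Gaussian tail bound and the inequality $\Pr[|\chi_k^2-k|>2\sqrt{kt}+2t]\le2e^{-t}$ (Laurent & Massart, 2000). Their total failure probability is at most $\sum_j4\cdot2^{2k_{j-1}}e^{-3k_{j-1}}=O(1/m)$. We work on this event, which is independent of $G_2$.

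Let $b_v=a\|\mathbf x_v\|/\sigma$. Then
$$|Z_v-b_v^2|\le2b_v\sqrt{2t_j}+4\tau_j\le b_v^2/2+8\tau_j.$$

*Unselected blocks.* These have $b_v^2\le36\tau_j$, so $\|\mathbf x_v\|\le24\sqrt{\tau_j/m}$. Each $\theta_u$ uses one block per level and has norm $k_j^{-1/2}$ on it. Hence
$$|\mathbf x-P\mathbf x|_{\mathcal C}\le24N(3/q)^{1/4}/\sqrt m\le32/\sqrt m.$$

*Selected blocks.* These have $b_v^2>\tau_j\ge16$. Since $\sum_vb_v^2\le16m$, at most $m$ blocks are selected. If $P\theta_u\ne0$, let $v$ be the deepest selected block that $\theta_u$ uses, and let $j(v)$ be its level. Outside $v$, the vector $P\theta_u$ equals a vector $\xi_v$ determined by $P$ and the prefix $v$, with $\|\xi_v\|\le k_0^{-1/2}$. For a fresh standard Gaussian $\mathbf g'$,
$$w(P\mathcal C)\le\mathbb E\max_v|\langle\mathbf g',\xi_v\rangle|+\mathbb E\max_v\frac{\|\mathbf g'_v\|}{\sqrt{k_{j(v)}}}\le1+2\sqrt{\frac{2\log(2m)}{k_0}}\le2.$$
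The maxima are over selected blocks, and the second inequality uses Gaussian concentration for $k_0^{-1/2}$-Lipschitz functions.

Put $\tilde{\mathbf x}=PG_2^\top G_2\mathbf x$. Lemma 3.1 with $K=P\mathcal C$ gives $\mathbb E_{G_2}|\tilde{\mathbf x}-\mathbf x|_{\mathcal C}\le46/\sqrt m$ on our event. Return a point of $B_2^d$ nearest to $\tilde{\mathbf x}$ in $|\cdot|_{\mathcal C}$. This at most doubles the error. It also bounds the error by $2$ on the complementary event, which has probability $O(1/m)$. ∎

Combining the two lemmas with Proposition 3.2 gives the following.

**Theorem 6.3.** *For every sufficiently large $m$, there are $d\ge4m$ and a symmetric polytope $\mathcal C\subseteq B_2^d$ with the following properties.*

1. *$\mathcal C$ has a Gaussian $(2m,O(m^{-1/2}))$-maximizer, and $R^{\rm G}_{2m}\le R+O(\lambda/\sqrt m)$ for every $\lambda$-Lipschitz loss.*
2. *$w_{2m}(\mathcal C)=\Omega(\log m/\log\log m)$.*
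3. *Every decomposition $\mathcal C\subseteq V+K+m^{-1/3}B_2^d$ with $\dim V\le2^{m^{1/3}}$ has $w(K)=\Omega(\log m/\log\log m)$.*

The logarithms in Theorem 4.4(1,2) and in the width bound of Theorem 5.3 are therefore optimal up to $O(\log\log m)$. For the number of rows in Corollary 5.4, the example forces a gap of $\Omega((\log m/\log\log m)^2)$, while our proof loses $O(\log^3m)$. The exact order of this gap remains open.

## References

Andoni, A., Krauthgamer, R., and Razenshteyn, I. Sketching and embedding are equivalent for norms. In *STOC*, 2015.

Arora, R., Bassily, R., Guzmán, C., Menart, M., and Ullah, E. Differentially private generalized linear models revisited. In *NeurIPS*, 2022.

Bassily, R., Smith, A., and Thakurta, A. Private empirical risk minimization: Efficient algorithms and tight error bounds. In *FOCS*, 2014.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

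Figiel, T. and Tomczak-Jaegermann, N. Projections onto Hilbertian subspaces of Banach spaces. *Israel Journal of Mathematics*, 33, 1979.

Heinrich, S. Lower bounds for the complexity of Monte Carlo function approximation. *Journal of Complexity*, 8, 1992.

Indyk, P., Price, E., and Woodruff, D. P. On the power of adaptivity in sparse recovery. In *FOCS*, 2011.

Kasiviswanathan, S. P. and Jin, H. Efficient private empirical risk minimization for high-dimensional learning. In *ICML*, 2016.

Krieg, D., Novak, E., and Ullrich, M. On the power of adaption and randomization. arXiv:2406.07108, 2024.

Kunsch, R. J., Novak, E., and Wnuk, M. Randomized approximation of summable sequences – adaptive and non-adaptive. arXiv:2308.01705, version of 2024.

Kunsch, R. J. and Wnuk, M. Adaptive and non-adaptive randomized approximation of high-dimensional vectors. arXiv:2410.23067, 2024.

Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.

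Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Lewis, D. R. Ellipsoids defined by Banach ideal norms. *Mathematika*, 26, 1979.

Liu, J. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

Mathé, P. Random approximation of Sobolev embeddings. *Journal of Complexity*, 7, 1991.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. In *FOCS*, 2007.

Price, E. and Woodruff, D. P. $(1+\epsilon)$-approximate sparse recovery. In *FOCS*, 2011.

Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

Sion, M. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

Song, S., Steinke, T., Thakkar, O., and Thakurta, A. Evading the curse of dimensionality in unconstrained private GLMs. In *AISTATS*, 2021.

Talwar, K., Thakurta, A., and Zhang, L. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.
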